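# Nonlinear Spatial Autoregression on a Lattice without Instruments or Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the simultaneous model $Y_i=g((WY)_i)+m(X_i)+\varepsilon_i$ on $\mathbb Z^N$. Here $W$ is a symmetric finite-range average, $g$ is an unknown continuously differentiable contraction, and the errors have conditional mode zero. The errors may be spatially dependent in an unknown way. We require that $m(X)+\varepsilon$ grow at most polynomially and have positive conditional densities with interactions of finite order. This allows nondegenerate Gaussian fields and finite-range Gibbs fields, stationary or not. We prove that every nonlinear $g$ is identified without instruments, up to sign when the neighborhood graph is bipartite. A linear $g$ is in general not identified. We then construct an estimator of a nonlinear $g$ that converges at the parametric rate, uniformly on compact sets. This second result assumes stationary, exponentially mixing data with a smooth unknown Gibbs potential of finite range. It also assumes that $g'$ is Lipschitz, constant in each tail, and nonnegative in the bipartite case.

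**Keywords:** Endogeneity, Gibbs field, identification, modal regression, spatial autoregression.

## 1 Introduction

Neighboring responses can be similar because they influence each other or because their unobserved determinants are dependent. Separating these explanations is a basic difficulty in the analysis of spatial and social data (Manski, 1993; Gibbons and Overman, 2012). The usual solutions use neighbors' covariates as instruments (Kelejian and Prucha, 1998) or assume independent errors (Lee, 2004).

Wang and Yao (to appear) developed nonparametric modal regression for dependent lattice data. Section S6-4 of their supplement adds a spatial lag of the response. To handle the resulting endogeneity, it takes the lag to be linear, the errors to be independent, and instruments to be available. Their simulations, on the other hand, generate covariates from nonlinear simultaneous autoregressions. This leads us to ask whether an unknown nonlinear lag can be recovered when the errors remain dependent and there are no instruments.

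Hoshino (2022) estimated a nonparametric interaction by sieve instrumental variables. Gupta et al. (2026) tested linearity of the lag function considered here, assuming independent disturbances. Brock and Durlauf (2001) emphasized that nonlinearity can break the collinearity behind the reflection problem. Jacobian formulas are central to identification in nonlinear simultaneous systems, where they are combined with errors that are independent of observed variables (Matzkin, 2008; Duffy and Mavroeidis, 2026) or of each other (Mooij et al., 2011). To our knowledge, an unknown lag function has not been identified without one of these sources of independence.

We show that a restriction on the *order* of the error interactions can replace them. The likelihood of a simultaneous system contains a Jacobian determinant (Whittle, 1954), which is constant for a linear lag. For a nonlinear lag, its logarithm contains interactions among arbitrarily many sites, and errors with interactions of bounded order cannot reproduce them. Our main step is to prove that these high-order terms determine the whole function $g'$. This holds for contractions with symmetric finite-range lattice weights, up to a sign on bipartite graphs. Under further smoothness, tail and mixing conditions, the same terms give a root-$n$ estimator of $g$.

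Section 2 presents the model and the identification results. Section 3 constructs the estimator. Section 4 comments on the conditions and limitations, and Section 5 contains the proofs.

## 2 Spatial Modal Autoregression with Dependent Errors

### 2-1 Model and Conditions

For $i\in\mathbb Z^N$, let
$$Y_i=g(D_i)+U_i,\qquad D_i=(WY)_i=\sum_{k\in S}w_kY_{i+k},\qquad U_i=m(X_i)+\varepsilon_i, \tag{2.1}$$
where $\varepsilon_i$ given $X_i$ has the unique mode zero. The weights are known. Covariates may be absent, in which case $m$ is an intercept.

**Definition 2.1.** A random field $U$ has *interaction order at most $K$* if the following holds for every finite set $A$ of sites. Almost surely, $U_A$ given $U_{A^c}$ has a positive density on $\mathbb R^A$, whose logarithm is a sum of measurable functions that each involve at most $K$ coordinates of $u_A$.

**C1.** The set $S$ is finite and nonempty, $0\notin S=-S$, $w_k=w_{-k}>0$, and $\sum_kw_k=1$.

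**C2.** The function $g$ is continuously differentiable, $g(0)=0$, and $\sup|g'|\le\lambda$ for some $\lambda\in(0,1)$.

**C3.** Conditionally on the covariate field, $U$ has finite interaction order, and $|U_i|$ almost surely grows at most polynomially in $|i|$.

Under C1–C3, equation (2.1) has a unique solution of polynomial growth (Lemma 1). The *neighborhood graph* joins $i$ to $i+k$ for $k\in S$. It is bipartite for the four nearest neighbors in the plane, and it is not bipartite for the eight nearest neighbors.

### 2-2 Identification

**Theorem 2.1 (Identification by Nonlinearity).** *Suppose that $(g,m,U)$ and $(\tilde g,\tilde m,\tilde U)$ satisfy C1–C3 with the same $W$ and generate the same law of $(X,Y)$. If $g$ is not linear, then either $\tilde g=g$, or the neighborhood graph is bipartite and $\tilde g=-g$.*

*If, in addition, the graph is not bipartite or both functions are nondecreasing, then $\tilde g=g$, $\tilde m(X_i)=m(X_i)$ almost surely, and the two error fields have the same law.*

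The theorem does not require the order or range of the error dependence to be known. It needs no stationarity, no mixing, and no smoothness of the error densities. Any departure from linearity suffices. The next proposition, a version of a familiar fact, shows that nonlinearity cannot be dropped.

**Proposition 2.1.** *Assume C1. Let $g(t)=ct$ with $|c|<1$, let there be no covariates, and let $U$ be stationary Gaussian with spectral density bounded away from zero. For every $|\tilde c|<1$, some model satisfying C2–C3 with $\tilde g(t)=\tilde ct$ generates the same law of $Y$.*

### 2-3 Rigidity of the Jacobian

Write $\gamma=g'$. For an arbitrary array $D$, define
$$\Gamma=\operatorname{diag}\{\gamma(D_i)\},\qquad G=(I-\Gamma W)^{-1},\qquad R=WG=W+W\Gamma W+\cdots.$$
The log-Jacobian $\Lambda_\gamma=\log\det(I-\Gamma W)$ is only a formal expression, but its increments are well defined. If $D'$ and $D$ agree outside a finite set $A$, put
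$$\Lambda_\gamma(D')-\Lambda_\gamma(D)=\log\det\{I-(\Gamma'-\Gamma)R\}_{AA}. \tag{2.2}$$
For bounded $\nu$, the derivative of (2.2) along $\gamma+\tau\nu$ at $\tau=0$ is the corresponding increment of
$$\dot\Lambda_\gamma[\nu]=-\sum_i\nu(D_i)R_{ii}. \tag{2.3}$$
We regard both expressions as functions of $y$ through $D=Wy$. For finitely supported $v$, write $\nabla_vF(y)=F(y+v)-F(y)$.

**Theorem 2.2 (Rigidity).** *Assume C1. Let $\gamma,\tilde\gamma:\mathbb R\to[-\lambda,\lambda]$ be continuous, with $\lambda<1$ and $\gamma$ nonconstant. Fix $K\ge1$ and $r_*<\infty$. The identities below are assumed for all $y\in\mathbb R^{\mathbb Z^N}$ and all finitely supported $v_0,v_1,\dots$ whose supports are at mutual distance greater than $r_*$.*

*i. If $\nabla_{v_0}\cdots\nabla_{v_K}(\Lambda_\gamma-\Lambda_{\tilde\gamma})=0$, then $\tilde\gamma=\gamma$, or the graph is bipartite and $\tilde\gamma=-\gamma$.*

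*ii. If $\nu$ is bounded and $\nabla_{v_0}\nabla_{v_1}\dot\Lambda_\gamma[\nu]=0$, then $\nu=0$.*

Part i yields Theorem 2.1. Part ii rules out directions with no first-order information, which is needed for the rate of convergence.

## 3 Estimation at the Parametric Rate

### 3-1 Conditions

We observe one realization of $(X,Y)$ on a rectangle with sides $n_1,\dots,n_N$. Let $n=\prod_k n_k$, and suppose that $\min_kn_k/\log^2n\to\infty$. The constants $\lambda,L,r$ and the positive integer $M$ below are known bounds.

**C4.** The function $g$ satisfies C2. Its derivative is $L$-Lipschitz and is constant on each of $(-\infty,-M]$ and $[M,\infty)$. If the graph is bipartite, then $g'\ge0$.

**C5.** The field $(X,U)$ is strictly stationary, $X_i\in[0,1]^d$ with $d\ge0$, and $\mathbb E|U_0|^\delta<\infty$ for some $\delta\in(0,1]$. Let $B=\{j:|j|\le r\}$. For finite $A$, the density of $U_A$ given $(X,U_{A^c})$ is proportional to
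$$\exp\Big\{-\sum_{i:(i+B)\cap A\ne\emptyset}\Phi(x_{i+B},u_{i+B})\Big\}.$$
The unknown potential $\Phi$ has continuous derivatives of all orders from $0$ to $(d+1)|B|$, bounded by $L(1+|u|)^L$. Moreover, $\mathbb E|\nabla_u\Phi(X_B,U_B)|^2<\infty$.

**C6.** For some $C,\kappa,c>0$, the absolute regularity coefficients of $(X,U)$ satisfy $\beta(A,A')\le C(|A|+|A'|)^\kappa e^{-c\operatorname{dist}(A,A')}$ for all finite $A,A'$.

Let $\Theta$ consist of the pairs $\theta=(g,\Phi)$ that satisfy C4 and the derivative bounds in C5. Only the true pair has to generate a mixing field.

### 3-2 The Estimator

Put $r_0=\max_{k\in S}|k|$ and $r_1=2(r+r_0)$. By Lemma 2, the conditional log densities of $Y$ have the same increments as
$$\mathcal E_\theta(y)=\Lambda_\gamma(Wy)-\sum_i\Phi\big(x_{i+B},\{y-g(Wy)\}_{i+B}\big).$$
When $|b|>r_1$, no term of the sum involves both $y_0$ and $y_b$. The conditional odds ratio of $(Y_0,Y_b)$ is therefore free of $\Phi$, and we build the estimator on such pairs.

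A *probe* is a pair $p=(b,h)$ with $|b|>r_1$ and $h\in\mathbb N$. Fix a smooth density $\omega$ that is positive exactly on $(-1,1)$, and let $\omega_h=h^{-1}\omega(\cdot/h)$. Let $\Omega_p(y)$ be the product of $\omega_h(y_j)$ over the sites within distance $r_1$ of $0$ or $b$.

Let $y_0',y_b'$ be independent auxiliary variables with density $\omega_h$, and let $\mathbb E'$ average over them. Write $y^0,y^b,y^{0b}$ for $y$ with the indicated coordinates replaced by these variables. Define
$$\Box F=F(y)-F(y^0)-F(y^b)+F(y^{0b}),$$
$$\mathcal L_\theta=\mathbb E'\{\mathcal E_\theta(y)-\mathcal E_\theta(y^{0b})\},\qquad \mathcal T_\gamma\nu=\mathbb E'\,\Box\dot\Lambda_\gamma[\nu].$$
Let $\mathcal F_p$ consist of all functions $\mathcal L_{\bar\theta}$ and $\mathcal T_{\bar\gamma}\mathbb I(\cdot\le t)$. Here $\bar\theta=(\bar g,\bar\Phi)\in\Theta$, $\bar\gamma=\bar g'$, and $t\in(n^{-1}\mathbb Z\cap[-M,M])\cup\{\infty\}$.

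Set the data to zero outside the rectangle. Let $\mathbb P_n$ average a function over the data recentered at each site whose distance from the boundary is at least $\log^2n$. The criterion is
$$Q_n(\theta)=\sum_pc_p\sup_{F\in\mathcal F_p}\big|\mathbb P_n\big(\Omega_pFe^{-\mathcal L_\theta}\big)\big|. \tag{3.1}$$
The weights $c_p>0$ satisfy $\sum_pc_pa_p<\infty$, where the constants $a_p$ are given in (5.4) and do not depend on the true parameter. Let $\hat\theta=(\hat g,\hat\Phi)$ be a measurable choice with $Q_n(\hat\theta)\le\inf_\Theta Q_n+n^{-1/2}$.

The weight $e^{-\mathcal L_\theta}$ is borrowed from interaction screening (Vuffray et al., 2016; Shah et al., 2021). The double differences are related to the estimating equations for semiparametric odds ratio models (Chen, 2007; Tchetgen Tchetgen et al., 2010).

**Theorem 3.1 (Root-$n$ Rate).** *For every fixed model that satisfies C1 and C4–C6 and has a nonlinear $g$,*
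$$\sup_{t\in\mathbb R}\frac{|\hat g(t)-g(t)|}{1+|t|}=O_p(n^{-1/2}).$$

An ordinary regression function with a Lipschitz derivative has the pointwise rate $n^{-2/5}$, even with an exogenous regressor and independent normal errors. The faster rate arises because the Jacobian carries information on $g'$, of which $g$ is an integral. A comparable gain is known in transformation models (Horowitz, 1996).

## 4 Comments for Conditions

Condition C3 covers many standard error models. Independent errors with arbitrary positive site-specific densities have order one. Gaussian fields with nondegenerate conditional laws have order two, whatever their range of dependence. The same is true of their coordinatewise transformations by diffeomorphisms of $\mathbb R$, which can be skewed and heavy-tailed. Gibbs fields with finite-range, finite-valued potentials (Besag, 1974) have finite order. Adding functions of the covariate field to $U$ does not change its conditional order, so neighbors' covariates may affect the response directly without harming the identification of $g$.

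Some restriction on the errors is unavoidable, since any $\tilde g$ fits (2.1) with $\tilde U=Y-\tilde g(WY)$. Finite order is a substantive restriction. For example, the sum of a latent field and independent non-Gaussian noise need not satisfy it.

On a bipartite graph, $W$ is conjugate to $-W$ by a diagonal sign matrix, and hence $\Lambda_{-\gamma}=\Lambda_\gamma$. The exception in Theorem 2.2 is thus necessary. We do not know whether it is necessary in Theorem 2.1.

Theorem 3.1 needs the stronger conditions C4–C6. Their requirements on the errors are met, for suitable bounds, by Gaussian fields whose precision matrix is translation invariant, of finite range and bounded below. The rate is not claimed uniformly over $g$ near a linear function. Its constant may be large, because the informative interactions decay with distance. The theorem does not supply a limiting distribution or a fast algorithm for minimizing (3.1).

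## 5 Technical Proofs

We first give four lemmas. Continuity on arrays refers to the product topology, $e_j$ is the unit array at $j$, and $\rho=\lambda^{1/r_0}$. Constants $C,c$ may change from line to line.

**Lemma 1.** *Assume C1–C2.*

*(a) The matrix $R$ is symmetric, and*
$$|G_{ij}|+|R_{ij}|\le C\rho^{|i-j|},\qquad R'-R=R'(\Gamma'-\Gamma)R. \tag{5.1}$$
*The increments (2.2) are well defined and additive, and their derivative is given by (2.3). Changing only $\Gamma_{jj}$, by an amount $s$, changes $\Lambda_\gamma$ by $\log(1-sR_{jj})$ and changes $R_{00}$ by*
$$sR_{0j}^2/(1-sR_{jj}). \tag{5.2}$$

*(b) For each $u$ of polynomial growth, $y=g(Wy)+u$ has a unique solution of polynomial growth. Solutions satisfy $|y-y'|\le(I-\lambda W)^{-1}|u-u'|$ coordinatewise. For finite $A$ and fixed $u_{A^c}$, the map $u_A\mapsto y_A$ is a $C^1$ diffeomorphism of $\mathbb R^A$ with derivative $G_{AA}$.*

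*Proof.* (a) Symmetry and (5.1) follow from the Neumann series and the resolvent identity. In particular, each entry of $G$ and $R$ is continuous in $D$, and is changed uniformly little by modifications at distant sites.

If $u$ is supported in $A$ and $G_{AA}u_A=0$, then the bounded array $y=Gu$ vanishes on $A$ and satisfies $y=\Gamma Wy$ elsewhere. Hence $y=0$ and $u=0$. Scaling $\Gamma$ to zero now shows that $\det G_{AA}>0$.

Let $\Delta=\Gamma'-\Gamma$ be supported in $A$. Then $G'=G(I-\Delta R)^{-1}$, and $I-\Delta R$ preserves the arrays supported in $A$. Thus (2.2) equals $\log\det G_{AA}-\log\det G'_{AA}$, which is additive. Its derivative is
$$-\operatorname{tr}\{(I-\Delta R)^{-1}(\dot\Delta R+\Delta R\dot\Gamma R)\}=-\operatorname{tr}\{\dot\Delta R'+\dot\Gamma(R'-R)\},$$
which is the increment of (2.3). The last assertion is the rank-one case of (2.2) and (5.1).

(b) The map $y\mapsto g(Wy)+u$ is a contraction in the norm $\sup_i|y_i|/(a+|i|)^\kappa$ when $a$ is large. Iterating $|y-y'|\le\lambda W|y-y'|+|u-u'|$ gives the bound. Given $y_A$, the same contraction solves the equations on $A^c$, and the equations on $A$ then determine $u_A$. This proves bijectivity.

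The difference of two solutions solves the linear system in which $\Gamma$ is replaced by difference quotients of $g$. Passing to the limit gives the derivative $G_{AA}$, which is continuous and invertible. □

**Lemma 2.** *Assume C1–C3 and condition on the covariates. The law of $Y$ charges every nonempty open set of arrays. Let $E$ be finite, $A=E\cup(E+S)$, and let $p_A$ be the conditional density of $U_A$. The density of $Y_E$ given $Y_{E^c}$ is proportional to*
$$p_A(u_A\mid u_{A^c})\exp\{\Lambda_\gamma(Wy)\},\qquad u=y-g(Wy).$$

*Proof.* By Lemma 1, for any finite $A$, the vector $Y_A$ given $U_{A^c}$ has the positive density $p_A/\det G_{AA}$. This gives the first assertion. The equations outside $A=E\cup(E+S)$ do not involve $y_E$, so $Y_{E^c}$ and $(U_{A^c},Y_{A\setminus E})$ determine each other. Conditioning further on $Y_{A\setminus E}$ gives the formula. □

Fix a linear functional $\eta$, called the *height*, with a unique maximizer $k^*$ on $S$. Choose $\eta_0>0$ smaller than $\eta(k^*)$ and than every $\eta(k^*-k)$ with $k\in S\setminus\{k^*\}$. Call an array $D$ *regular* if it is constant outside a finite set and $\gamma(D_j)\ne0$ for all $j\ne0$.

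**Lemma 3.** *(a) For each $j$ there are arrays $v^+$ and $v^-$ with $Wv^\pm=e_j$, supported respectively above and below the height of $j$. In particular, regular arrays belong to the range of $W$.*

*(b) If $D$ is regular, then $R_{0j}\ne0$ at sites $j$ of arbitrarily large height.*

*(c) If $D$ is regular and $\gamma$ is nonconstant, then above any given height there is a finitely supported $v$ with $R_{00}(D+Wv)\ne R_{00}(D)$.*

*Proof.* (a) The array $We_{j+k^*}/w_{k^*}$ equals $e_j$ plus finitely many terms of height at least $\eta(j)+\eta_0$. Cancel those terms in the same way and repeat. The resulting series is locally finite and defines $v^+$. Reflection gives $v^-$. The last assertion follows because $W$ fixes constants.

(b) For $j\ne0$ we have $G_{j0}=\gamma(D_j)R_{j0}$. Suppose that $\bar\eta=\sup\{\eta(j):G_{j0}\ne0\}$ is finite. It is nonnegative because $G_{00}>0$. Choose $j$ with $G_{j0}\ne0$ and $\eta(j)>\bar\eta-\eta_0$, and put $l=j+k^*$. Then $\eta(l)>\bar\eta$, and
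$$R_{l0}=\sum_kw_kG_{l-k,0}=w_{k^*}G_{j0}\ne0.$$
Hence $G_{l0}\ne0$, a contradiction.

(c) Take a high site $j$ from (b) and change $D_j$ so that $\gamma(D_j)$ changes. By (5.2), $R_{00}$ changes. This modification is produced by a multiple of $v^+$. Truncating that array to a large cube introduces only distant further modifications, so $R_{00}$ still changes. □

We next record the structure of the test functions for a fixed probe. Collecting terms in (2.3) gives
$$\Box\dot\Lambda_\gamma[\nu]=\sum_k\nu(\zeta_k)H_k. \tag{5.3}$$
The $\zeta_k$ are the distinct linear forms $D_i(y)$ for $i\in\mathbb Z^N$, $D_i(y^0)$ for $i\in S$, and $D_i(y^b)$ for $i\in b+S$. Each $H_k$ is a single or double difference of $R_{ii}$ at the corresponding site. Put $\rho_k=\rho^{|i|}$.

By (5.1) and C4, $H_k$ and its Lipschitz constant in each coordinate are at most $C\rho_k$. Its derivative along $\gamma+\tau\nu$ is at most $C\rho_k\sum_l\rho_l|\nu(\zeta_l)|$. These constants may depend on $p$.

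Let $\Psi_p=\{\Omega_pFe^{-\mathcal L_\theta}:F\in\mathcal F_p,\theta\in\Theta\}$. On the support of $\Omega_p$, the potentials are evaluated only on a fixed compact set. Measure the distance between parameters by the uniform distance of the $\gamma$'s and of the potentials on that set.

Let $\psi,\psi'\in\Psi_p$ use test functions of the same type, with parameters within $\epsilon$ and thresholds $t,t'$. There is a constant $a_p$, depending only on $p$, $W$, $\omega$ and $\Theta$, such that $|\psi|\le a_p$ and
$$\begin{aligned}|\psi(x,y)-\psi'(\bar x,\bar y)|\le a_p\Big[\epsilon+|t-t'|+\sum_i\rho^{|i|}\big\{&|x_i-\bar x_i|+(|y_i-\bar y_i|\wedge1)\\&+|\mathbb I(D_i\le t)-\mathbb I(\bar D_i\le t')|\big\}\Big].\end{aligned} \tag{5.4}$$
This follows from (5.1) and (5.3), since $\mathbb E'$ turns the indicators that involve an auxiliary variable into Lipschitz functions. Functions with no threshold, and those with $t=\infty$, are treated as separate types for which the threshold terms are omitted.

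Let $P$ be the law of $(X,Y)$. By Lemma 2 and C4–C5, the scores $-\partial\mathcal E_\theta/\partial y_j$ at the true parameter are bounded in $L^2(P)$. Integration by parts therefore gives
$$|P(\partial F/\partial y_j)|\le C\|F\|_{L^2(P)} \tag{5.5}$$
for bounded $F$ that is Lipschitz in $y_j$. In particular, $D_i$ has a density of bounded variation, and hence a bounded density.

**Lemma 4.** *Under C1 and C4–C6, $\mathbb E\sup_{\psi\in\Psi_p}|\mathbb P_n\psi-P\psi|\le Ca_pn^{-1/2}$, where $C$ does not depend on $p$ or $n$.*

*Proof.* Divide all functions by $a_p$. By (5.4), setting the data to zero outside the rectangle costs $O(1/n)$.

Let $\psi^{(l)}$ be the value of $\psi$ after $(X,U)$ is set to zero outside the cube of radius $l$ and (2.1) is solved again. Lemma 1(b), the moment condition, the bounded density of $D_i$ and (5.4) give $\mathbb E|\psi-\psi^{(l)}|\le Ce^{-cl}$. A union bound over the thresholds gives $\mathbb E\sup_\psi|\psi-\psi^{(l)}|\le Cne^{-cl}$. We may thus replace $\psi$ by $\psi^{(l_n)}$, where $l_n=\lceil\log^2n\rceil$.

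Tile the rectangle by cubes of side $3l_n$, and divide them into $2^N$ classes of nonadjacent cubes. A sequence of random vectors can be coupled with independent copies, with failure probability at most the sum of the $\beta$-coefficients between each vector and its predecessors (Berbee, 1979). By C6, the block sums within each class may be taken independent at cost $O(1/n)$.

Suppose that a difference of two functions in the class has $L^2$ norm $O(\epsilon)$, with $\epsilon\ge n^{-1/2}$. By the preceding approximation and C6, its covariance at lag $j$ is at most $C\min(\epsilon^2,e^{-c|j|})$ in absolute value. Its block sums therefore have variance at most $C\epsilon^{3/2}$ times the block size.

We now chain over $\epsilon=2^{-q}\ge n^{-1/2}$. Round the parameters to accuracy $\epsilon$. Round the thresholds to accuracy $\epsilon^4$, leaving them unchanged once $\epsilon^4<1/n$. A ball of $C^s$ functions on a cube of dimension $a$ has uniform entropy $O(\epsilon^{-a/s})$, with the same bound for Lipschitz functions when $s=1$ (van der Vaart and Wellner, 1996, Theorem 2.7.1). Hence there are at most $e^{C/\epsilon}$ links at this level.

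Each link has $L^2$ norm $O(\epsilon)$. Its uniform norm is at most $2$, and is $O(\epsilon)$ once $\epsilon<n^{-1/4}/2$. Bernstein's inequality bounds the expected maximum of the centered empirical averages of the links by
$$C\big(\epsilon^{1/4}n^{-1/2}+l_n^Nn^{-3/4}\big).$$
The sum over levels is $O(n^{-1/2})$, and so is the final uniform rounding error. □

### 5-1 Proof of Theorem 2.2

Let $\hat w(\xi)=\sum_kw_k\cos\langle k,\xi\rangle$, and let $\sigma$ be the law of $1/\hat w(\xi)$ for $\xi$ uniform on the torus. The function $\hat w$ is analytic and nonconstant, with mean zero and maximum one. Thus $\sigma$ has no atoms, and the complement of its support in the real projective line is the interval
$$V=(1/\min\hat w,\ 1)\supseteq(-1,1).$$
For $c\in V$, put $R(c)=W(I-cW)^{-1}$. Its entries are the Fourier coefficients of $\hat w/(1-c\hat w)$. They are analytic on $V$, and
$$R_{00}(c)=\int\frac{\sigma(dx)}{x-c}. \tag{5.6}$$
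Fix a nonempty open interval $I_0$ in the range of $\gamma$ with $0\notin I_0$.

**Part i, Step 1: a rational relation.** Let $D$ be regular. Using Lemma 3(c), choose $v_1,\dots,v_K$ successively, above a large height $T$ and with separated supports, so that
$$\Delta_l=R_{00}(D+Wv_l)-R_{00}(D)\ne0.$$
Place the later perturbations so high that, in any configuration, those after $v_l$ together change $R_{00}$ by less than $|\Delta_l|/2$. This is possible by (5.1).

For $E\subseteq\{1,\dots,K\}$, let $R^E=R_{00}(D+\sum_{l\in E}Wv_l)$, and define $\tilde R^E$ in the same way from $\tilde\gamma$. Considering the least element of $E$ shows that
$$R^E\ne R^\emptyset\quad\text{whenever }E\ne\emptyset. \tag{5.7}$$

Fix $t\in\mathbb R$. Take $v_0$ to be a truncation of $(t-D_0)v^-$, where $v^-$ comes from Lemma 3(a) with $j=0$. Its support is separated from those of $v_1,\dots,v_K$. Hence the function $\nabla_{v_1}\cdots\nabla_{v_K}(\Lambda_\gamma-\Lambda_{\tilde\gamma})$ is unchanged by $v_0$.

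Distant modifications change this function uniformly little. Letting the truncation grow shows that it is also unchanged when $D_0$ alone is replaced by $t$. By Lemma 1(a), this means that
$$\mathcal R(\gamma(t))=\tilde{\mathcal R}(\tilde\gamma(t)),\qquad \mathcal R(c)=\prod_E\big[1-\{c-\gamma(D_0)\}R^E\big]^{(-1)^{|E|}}, \tag{5.8}$$
where $\tilde{\mathcal R}$ is defined analogously.

Regard these rational functions as maps of the Riemann sphere $\mathbb P^1$, and put
$$z(D)=\gamma(D_0)+1/R_{00}(D),\qquad\tilde z(D)=\tilde\gamma(D_0)+1/\tilde R_{00}(D).$$
The exponents in (5.8) sum to zero. The divisor of $\mathcal R$ is therefore $\sum_E(-1)^{|E|}[\gamma(D_0)+1/R^E]$, including when some $R^E$ vanish. By (5.7), $\mathcal R$ is nonconstant and vanishes at $z(D)$. It follows from (5.8) that $\tilde\gamma$ and $\tilde{\mathcal R}$ are nonconstant as well.

**Step 2: the relation is a Möbius transformation.** Let $Z$ be the Zariski closure of $\{(\gamma(t),\tilde\gamma(t)):t\in\mathbb R\}$ in $\mathbb P^1\times\mathbb P^1$. It does not depend on $D$ or on the perturbations. For every choice in Step 1,
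$$Z\subseteq\{(c,\tilde c):\mathcal R(c)=\tilde{\mathcal R}(\tilde c)\}.$$
Both projections of $Z$ thus have finite fibers. They are onto, because their images are Zariski closed and infinite. Also, $Z$ has no isolated points, because it is the closure of a connected infinite set. Hence $Z$ is a curve without horizontal or vertical components, defined by a squarefree polynomial $q_Z(c,\tilde c)$.

Suppose that $(z(D),\tilde c)\in Z$. Then $\tilde{\mathcal R}(\tilde c)=0$, so $\tilde c=\tilde\gamma(D_0)+1/\tilde R^E$ for some $E$. Let $T\to\infty$. All the $\tilde R^E$ tend to $\tilde R_{00}(D)$, and so $\tilde c=\tilde z(D)$. The fiber of $Z$ over $z(D)$ is therefore the single point $\tilde z(D)$.

By Lemma 3(b) and (5.2), $z(D)$ takes infinitely many values on regular arrays. All but finitely many fibers of $Z$ have $\deg_{\tilde c}q_Z$ points, so this degree is one. Since $\tilde\gamma$ is nonconstant, we may exchange the two functions and obtain $\deg_cq_Z=1$. Thus $Z$ is the graph of a Möbius transformation $J$, and
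$$\tilde\gamma=J\circ\gamma,\qquad\tilde z(D)=J(z(D))\quad\text{for all regular }D.$$
The coefficients of $J$ can be taken real, because $J$ is real on $I_0$.

**Step 3: determination of $J$.** Let $\alpha_0+\alpha_1c$ be the denominator of $J$. Direct calculation gives
$$\frac{J'(c)}{J(z)-J(c)}=\frac1{z-c}+\frac{\alpha_1}{\alpha_0+\alpha_1c}. \tag{5.9}$$
With $c=\gamma(D_0)$ and $z=z(D)$, this becomes
$$J'(c)\tilde R_{00}(D)=R_{00}(D)+\frac{\alpha_1}{\alpha_0+\alpha_1c}. \tag{5.10}$$
Apply (5.10) to constant arrays with $c\in I_0$. By (5.6) and (5.9),
$$\int\frac{\sigma(dx)}{J^{-1}(x)-c}=\int\frac{\sigma(dx)}{x-c},\qquad c\in I_0.$$
The interval $I_0$ is disjoint from the supports of $\sigma$ and of its image under $J^{-1}$, because $|c|$ and $|J(c)|$ are at most $\lambda$. By analytic continuation and uniqueness of Cauchy transforms, $J$ preserves $\sigma$. Consequently $J(V)=V$.

Starting from a constant array, differentiate (5.10) with respect to $\Gamma_{jj}\in I_0$, where $j\ne0$. By (5.2),
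$$J'(c)^2R_{0j}(J(c))^2=R_{0j}(c)^2.$$
This identity and the constant-array case of (5.10) extend analytically to $V$.

Put $c=0$ and $c_0=J(0)$. Since $R(0)=W$, the function $\hat w/(1-c_0\hat w)$ is a trigonometric polynomial. Then $1-c_0\hat w$ is a unit in the ring of Laurent polynomials, and hence a monomial. This forces $c_0=0$. The last display now gives $J'(0)=\pm1$, and (5.10) gives $\alpha_1=0$ because $W_{00}=0$.

Thus $J(c)=\pm c$. In the negative case $\sigma$ is symmetric, so all odd moments of $\hat w$ vanish. These moments are the total weights of the closed walks of odd length, so the graph is bipartite.

**Part ii.** Take $D\equiv t_0$ with $c=\gamma(t_0)\in I_0$. Choose a high $v_1$ by Lemma 3(c). Let $a\ne a'$ be the values of $R_{00}$ at $D$ and $D+Wv_1$, and let $\dot a,\dot a'$ be their derivatives along $\gamma+\tau\nu$. Put $s=\gamma(t)-c$ and $\dot s=\nu(t)-\nu(t_0)$.

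The truncation argument of Step 1 applies to $\dot\Lambda_\gamma[\nu]$ because $\nu$ is bounded. It gives
$$\frac{\dot sa+s\dot a}{1-sa}=\frac{\dot sa'+s\dot a'}{1-sa'}\qquad\text{for all }t.$$
Cross-multiplying yields $\dot s=q_1s+q_2s^2$, where
$$q_1=\frac{\dot a'-\dot a}{a-a'},\qquad q_2=\frac{\dot aa'-\dot a'a}{a-a'},\qquad\text{and hence}\qquad\dot a+q_1a+q_2=0.$$
Thus $\nu=q\circ\gamma$ for a polynomial $q$ of degree at most two. This polynomial is unique, since the range of $\gamma$ is an interval. We have $q_1=q'(c)$, $q_2=q''/2$ and $\dot a=q(c)\,\partial_cR_{00}(c)$. Therefore
$$\partial_c\{q(c)R_{00}(c)\}=-q''/2\qquad\text{on }I_0.$$
If $q\ne0$, the Cauchy transform (5.6) is rational. This is impossible for an atomless probability measure. Hence $\nu=0$. □

### 5-2 Proofs of Theorem 2.1 and Proposition 2.1

Fix a covariate array for which C3 holds in both models and the two conditional laws of $Y$ agree. Let $K\ge1$ bound both interaction orders. Take finite sets $E_0,\dots,E_K$ at mutual distance greater than $2r_0$, and apply Lemma 2 to their union.

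Changes of $y$ on different $E_l$ affect disjoint sets of coordinates of $u$. A function of at most $K$ coordinates of $u$ is therefore unaffected by at least one of these $K+1$ changes. Hence the mixed difference of $\log p_A$ over the $K+1$ sets vanishes. The same holds in the second model.

The two conditional densities of $Y$ agree almost everywhere. It follows that
$$\nabla_{v_0}\cdots\nabla_{v_K}(\Lambda_\gamma-\Lambda_{\tilde\gamma})(y)=0$$
for almost every $y$ under the law of $Y$ and Lebesgue-almost all $v_l\in\mathbb R^{E_l}$. The left side is continuous and $Y$ has full support, so the identity holds everywhere.

Theorem 2.2(i) and $g(0)=\tilde g(0)=0$ give the first assertion. A nonlinear $g$ and its negative cannot both be nondecreasing. Once $g$ is determined, so is the law of $(X,U)$. Then $m(X_i)=\operatorname{Mode}(U_i\mid X_i)$ is determined, as is the law of $\varepsilon$. This proves Theorem 2.1.

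For Proposition 2.1, put $\tilde U=(I-\tilde cW)Y$. This is a stationary Gaussian field whose spectral density is that of $U$ multiplied by $(1-\tilde c\hat w)^2/(1-c\hat w)^2$. That density is bounded away from zero, so the conditional laws of $\tilde U$ are nondegenerate Gaussian. Thus C3 holds with $K=2$. □

### 5-3 Proof of Theorem 3.1

Let $\theta=(g,\Phi)$ be the true parameter. For each probe define the finite measures
$$\mu_p=\Omega_pe^{-\mathcal L_\theta}P,\qquad\bar\mu_p=\mu_p\otimes\omega_h\otimes\omega_h.$$
By Lemma 2, under $\mu_p$ the coordinates $y_0,y_b$ are independent with density $\omega_h$, conditionally on all other coordinates. Thus every $F\in\mathcal F_p$ has $\mu_p$-integral zero. Moreover, $\bar\mu_p$ is invariant under the exchanges $y_0\leftrightarrow y_0'$ and $y_b\leftrightarrow y_b'$.

**Step 1: consistency.** Put $\ell_p=\mathcal L_\theta-\mathcal L_{\hat\theta}$. The population version of (3.1) vanishes at $\theta$. Lemma 4 and the definition of $\hat\theta$ therefore give, for each $p$,
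$$\sup_{F\in\mathcal F_p}\Big|\int Fe^{\ell_p}d\mu_p\Big|=O_p(n^{-1/2}). \tag{5.11}$$
The function $\ell_p$ is a difference of two test functions and is uniformly bounded on the support of $\mu_p$. Since $x(e^x-1)\ge cx^2$ on bounded intervals,
$$\|\ell_p\|^2_{L^2(\mu_p)}=O_p(n^{-1/2}). \tag{5.12}$$
The potentials cancel in a double difference, so $\Box\ell_p=\Box(\Lambda_\gamma-\Lambda_{\hat\gamma})$. Hence
$$\|\Box(\Lambda_\gamma-\Lambda_{\hat\gamma})\|^2_{L^2(\bar\mu_p)}=O_p(n^{-1/2}). \tag{5.13}$$

The derivatives allowed by C4 form a compact set in the uniform norm, and each norm in (5.13) is continuous on this set. Suppose all these norms vanish at some $\tilde\gamma$. Continuity and full support give $\Box(\Lambda_\gamma-\Lambda_{\tilde\gamma})=0$ everywhere, for all $|b|>r_1$. Translating, and changing one coordinate at a time, gives the hypothesis of Theorem 2.2(i) with $K=1$. By the sign condition in C4, $\tilde\gamma=\gamma$. Compactness now implies $\|\hat\gamma-\gamma\|_\infty=o_p(1)$.

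**Step 2: the information operator.** Let $\mathbb H$ be the Hilbert space of locally square integrable functions that are constant on $(-\infty,-M)$ and on $(M,\infty)$. Give it the norm $\|\cdot\|$ of $L^2[-M-1,M+1]$. For a finite set $\mathcal P$ of probes, define
$$\mathcal I(\nu,\nu')=\sum_{p\in\mathcal P}\int\Box\dot\Lambda_\gamma[\nu]\,\Box\dot\Lambda_\gamma[\nu']\,d\bar\mu_p.$$
This form is bounded on $\mathbb H$, because the $\zeta_k$ have uniformly bounded densities. Substitute (5.3) and separate the diagonal terms to obtain
$$\mathcal I(\nu,\nu')=\int_{\mathbb R}(f\nu+\mathcal K\nu)\,\nu'\,dt.$$
Here $f$ is the sum, over $p$ and $k$, of the densities of $\zeta_k$ under $H_k^2\bar\mu_p$. Likewise $\mathcal K\nu$ is the sum, over $p$ and $k\ne l$, of the densities of $\zeta_k$ under $\nu(\zeta_l)H_kH_l\bar\mu_p$.

Distinct forms involve distinct sets of $|S|$ coordinates. Hence some coordinate appears in $\zeta_k$ but not in $\zeta_l$. Integrate by parts in that coordinate, using (5.5), or the smoothness of $\omega_h$ if the coordinate is auxiliary. For every $\chi\in C_c^\infty(\mathbb R)$, this gives
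$$\Big|\int\chi'(\zeta_k)\nu(\zeta_l)H_kH_l\,d\bar\mu_p\Big|\le C\rho_k\rho_l\|\chi\|_\infty\|\nu\|.$$
Thus $\mathcal K\nu$ has uniform norm and total variation at most $C\|\nu\|$. The same argument shows that $f$ has bounded variation. Functions of bounded variation embed compactly in $L^2[-M,M]$. Up to a compact operator, $\mathcal I$ is therefore multiplication by $f$ on $[-M,M]$.

**Step 3: invertibility.** Fix $t\in[-M,M]$ and $i\in S$. Apply Lemma 3(c), recentered at $i$, to a regular array with $D_i=t$. Make the resulting change one coordinate at a time. Some step changes $R_{ii}$. Hence there are $|b|>r_1$ and a configuration at which
$$D_i(y^0)=t,\qquad R_{ii}(y^0)-R_{ii}(y^{0b})\ne0.$$
The last difference is the coefficient $H_k$ of the form $\zeta_k=D_i(y^0)$.

Choose $h$ so large that all cutoff factors are positive at this configuration. Integrating out $y_0'$ shows that $\zeta_k$ has a continuous density under $H_k^2\bar\mu_p$. By full support, this density is positive at $t$. By compactness of $[-M,M]$, we can choose $\mathcal P$ so that $f\ge c>0$ there.

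The operator of $\mathcal I$ is then nonnegative, self-adjoint and Fredholm. Its null space is finite dimensional and can only shrink when probes are added. Enlarge $\mathcal P$ until its dimension is minimal. A null vector $\nu$ then satisfies $\Box\dot\Lambda_\gamma[\nu]=0$ almost everywhere for every probe. It has bounded variation, since $\nu=-\mathcal K\nu/f$ on $[-M,M]$.

Take the right-continuous version of $\nu$. By full support, any configuration is a limit of configurations at which the identity holds and in which each coordinate eventually approaches its limit from above. The forms $\zeta_k$ have positive coefficients, and (5.3) converges uniformly. The identity therefore holds everywhere. Theorem 2.2(ii), after translating and telescoping as in Step 1, gives $\nu=0$.

Consequently $\mathcal I(\nu,\nu)\ge c\|\nu\|^2$ on $\mathbb H$. For $|t|\le M+1$, there is a unique $\nu_t\in\mathbb H$ such that
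$$\mathcal I(\nu_t,\nu)=\int_0^t\nu(u)\,du\qquad\text{for all }\nu\in\mathbb H, \tag{5.14}$$
and $\|\nu_t\|\le C$. On $[-M,M]$, the function $f\nu_t+\mathcal K\nu_t$ is the signed indicator of the interval between $0$ and $t$. Hence the $\nu_t$ are uniformly bounded and have uniformly bounded variation.

**Step 4: the rate.** Put $\hat\nu=\gamma-\hat\gamma\in\mathbb H$. Taylor's formula and the bounds following (5.3) give
$$\big|\Box\ell_p-\Box\dot\Lambda_\gamma[\hat\nu]\big|\le C\Big\{\sum_k\rho_k|\hat\nu(\zeta_k)|\Big\}^2. \tag{5.15}$$
The right side has $L^1(\bar\mu_p)$ norm at most $C\|\hat\nu\|^2$, and $L^2(\bar\mu_p)$ norm at most $C\|\hat\nu\|_\infty\|\hat\nu\|$. Coercivity, consistency and (5.13) now imply
$$\|\hat\nu\|^2=O_p(n^{-1/2}). \tag{5.16}$$

Almost everywhere, each $\nu_t$ is a signed mixture of the functions $\mathbb I(\cdot\le u)$ with $u\in[-M,M]\cup\{\infty\}$. The mixing measures have uniformly bounded total variation. Rounding $u$ to the grid changes the integrals in (5.11) by $O(1/n)$. Thus, uniformly in $|t|\le M+1$,
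$$\sum_{p\in\mathcal P}\int(\mathcal T_\gamma\nu_t)e^{\ell_p}d\mu_p=O_p(n^{-1/2}).$$
Expand the exponential. The constant term integrates to zero, and the remainder after the linear term is $O_p(n^{-1/2})$ by (5.12). For the linear term, the exchange symmetry of $\bar\mu_p$, together with (5.15) and (5.16), gives
$$\sum_{p\in\mathcal P}\int(\mathcal T_\gamma\nu_t)\ell_p\,d\mu_p=\frac14\sum_{p\in\mathcal P}\int\Box\dot\Lambda_\gamma[\nu_t]\,\Box\ell_p\,d\bar\mu_p=\frac14\mathcal I(\nu_t,\hat\nu)+O_p(n^{-1/2}).$$
By (5.14), $\mathcal I(\nu_t,\hat\nu)=g(t)-\hat g(t)$. Hence $\sup_{|t|\le M+1}|\hat g(t)-g(t)|=O_p(n^{-1/2})$. Both functions are affine on each side of $[-M,M]$, which extends the bound to the weighted norm on $\mathbb R$. □

## Bibliography

Berbee, H. C. P. (1979). *Random Walks with Stationary Increments and Renewal Theory*. Mathematisch Centrum, Amsterdam.

Besag, J. (1974). Spatial Interaction and the Statistical Analysis of Lattice Systems. *Journal of the Royal Statistical Society Series B*, 36 (2), 192-236.

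Brock, W. A. and Durlauf, S. N. (2001). Interactions-Based Models. *Handbook of Econometrics*, 5, 3297-3380.

Chen, H. Y. (2007). A Semiparametric Odds Ratio Model for Measuring Association. *Biometrics*, 63 (2), 413-421.

Duffy, J. A. and Mavroeidis, S. (2026). Identification in (Endogenously) Nonlinear SVARs Is Easier Than You Think. arXiv:2604.07718.

Gibbons, S. and Overman, H. G. (2012). Mostly Pointless Spatial Econometrics? *Journal of Regional Science*, 52 (2), 172-191.

Gupta, A., Lee, J., and Rossi, F. (2026). Testing Linearity of Spatial Interaction Functions à la Ramsey. arXiv:2412.14778, version of July 2026.

Horowitz, J. L. (1996). Semiparametric Estimation of a Regression Model with an Unknown Transformation of the Dependent Variable. *Econometrica*, 64 (1), 103-137.

Hoshino, T. (2022). Sieve IV Estimation of Cross-Sectional Interaction Models with Nonparametric Endogenous Effect. *Journal of Econometrics*, 229 (2), 263-275.

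Kelejian, H. H. and Prucha, I. R. (1998). A Generalized Spatial Two-Stage Least Squares Procedure for Estimating a Spatial Autoregressive Model with Autoregressive Disturbances. *Journal of Real Estate Finance and Economics*, 17 (1), 99-121.

Lee, L.-F. (2004). Asymptotic Distributions of Quasi-Maximum Likelihood Estimators for Spatial Autoregressive Models. *Econometrica*, 72 (6), 1899-1925.

Manski, C. F. (1993). Identification of Endogenous Social Effects: The Reflection Problem. *Review of Economic Studies*, 60 (3), 531-542.

Matzkin, R. L. (2008). Identification in Nonparametric Simultaneous Equations Models. *Econometrica*, 76 (5), 945-978.

Mooij, J. M., Janzing, D., Heskes, T., and Schölkopf, B. (2011). On Causal Discovery with Cyclic Additive Noise Models. *Advances in Neural Information Processing Systems*, 24.

Shah, A., Shah, D., and Wornell, G. W. (2021). On Learning Continuous Pairwise Markov Random Fields. *Proceedings of the 24th International Conference on Artificial Intelligence and Statistics*.

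Tchetgen Tchetgen, E. J., Robins, J. M., and Rotnitzky, A. (2010). On Doubly Robust Estimation in a Semiparametric Odds Ratio Model. *Biometrika*, 97 (1), 171-180.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Vuffray, M., Misra, S., Lokhov, A. Y., and Chertkov, M. (2016). Interaction Screening: Efficient and Sample-Optimal Learning of Ising Models. *Advances in Neural Information Processing Systems*, 29.

Wang, T. and Yao, W. (to appear). Nonparametric Spatial Modeling towards the Mode, with Supplementary Material. *Statistica Sinica*, doi:10.5705/ss.202024.0339.

Whittle, P. (1954). On Stationary Processes in the Plane. *Biometrika*, 41, 434-449.
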